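# Testing Experts Who Can Barely Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that priors over $m$ affinely independent models are uniformly distributed, that forecasters are risk neutral, and that stakes are unrestricted. An expert can ask, at bounded cost, one yes-or-no question whose answer is correct with probability $(1+\kappa)/2$. We show that, as $m\to\infty$, a contract accepted by every expert can deter almost all charlatans if and only if $\kappa m^{1/2}\to\infty$. A contract accepted by almost all experts can do so if and only if $\kappa m^{3/4}\to\infty$.

## 1 Introduction

How many charlatans can a contract turn away? Whitmeyer and Zhang (2023) study experts whose only advantage is that they can acquire information. Under a condition on the value and cost of that information, they construct a contract that every expert accepts and that a charlatan rejects under at least one prior. They also show that no contract accepted by every expert is rejected under every prior. We determine how far one can go between these two statements.

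A principal, Alice, offers a contract to a risk-neutral forecaster, Bob. There are $m$ affinely independent models. Whether he is an expert or a charlatan, Bob's prior over them is drawn uniformly from the simplex. Information has bounded cost, and stakes are unrestricted.

Our first result covers any finite collection of experiments with finitely many signals, none of which rules out a model. If every expert must accept, the smallest attainable share of charlatans who also accept lies between $e^{-r}/(10m)$ and $me^{-r}$. Here $r$ is an explicit index of how far the experiments move beliefs (Theorem 1).

We then let the expert ask one yes-or-no question about the model, answered correctly with probability $(1+\kappa)/2$. If every expert must accept, the largest share of charlatans Alice can deter is $2\Phi(\kappa\sqrt m)-1+o(1)$ as $m\to\infty$, where $\Phi$ is the standard normal distribution function. A bet with two messages attains this value (Theorem 2).

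Finally, we show that insisting on every expert is costly. If Alice may lose a vanishing share of experts, she can deter all but a vanishing share of charlatans exactly when $\kappa m^{3/4}\to\infty$ (Theorem 3). Take $\kappa=m^{-2/3}$, for example. Any contract accepted by every expert is then accepted by almost all charlatans, yet some contract is accepted by almost all experts and almost no charlatans.

### 1.1 Related Literature

Whitmeyer and Zhang (2023) is the closest paper. We take from it the model, the convexity of the set of priors under which a charlatan rejects, and the idea of scaling stakes until learning pays. It builds on Olszewski and Sandroni (2007, 2011) and Babaioff et al. (2011). These papers ask whether screening is possible. We know of no earlier bounds on the share of charlatan priors that can be screened out when experts learn. Hartline et al. (2020) and Chen and Yu (2021) maximize the incentive to learn under bounded payments. Hörner and Onuchic (2026) maximize the probability of identifying the expert among two speakers, without transfers.

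Theorem 3 is modeled on a result in convex geometry. Ball (1993) proved that convex sets in $\mathbb R^m$ have Gaussian perimeter $O(m^{1/4})$, and Nazarov (2003) matched this with a random polytope. We borrow Nazarov's construction and his integration along outward normal rays. We also adapt a divergence identity of De, Nadimpalli, and Servedio (2024); see Nadimpalli and Pascale (2025).

The Gaussian theorem does not apply to our problem, which concerns exponential random variables. Their Euclidean perimeter can be of order $m$, the general bound for product measures in Brazitikos et al. (2026). Bayes' rule acts multiplicatively, however, and Lemma 3 bounds the corresponding multiplicative perimeter. To our knowledge, that inequality is new.

## 2 Model and Results

There are finitely many outcomes and $m\ge2$ models $\tau_1,\dots,\tau_m$, which are affinely independent distributions over outcomes. Let $\Delta\subset\mathbb R^m$ be the simplex of priors over models. A contract $G$ has a compact metric message space and a continuous transfer that depends on the message and the outcome. Bob is risk neutral and receives zero if he rejects. He accepts whenever he can obtain a nonnegative payoff.

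We identify a message with the vector $y\in\mathbb R^m$ of its expected transfers under the $m$ models. Affinely independent probability vectors are linearly independent, so Alice can create a message with any such vector. A charlatan with prior $P$ obtains $v_G(P)=\max_y y\cdot P$ from accepting. He therefore rejects on the convex, relatively open set
$$R_G=\{P\in\Delta: v_G(P)<0\}.$$

An expert who accepts may run one experiment from a finite nonempty collection before sending his message. Its cost is a Borel function of his prior with values in $[0,K]$. Each experiment has finitely many signals, each with positive probability under every model. Given the model, signals are independent of the outcome.

A signal is described by the vector $L$ of its probabilities under the $m$ models. Let $\mathcal L$ collect these vectors across all experiments. Writing $\circ$ for the coordinatewise product, the signal moves a prior $Q$ to
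$$Q^L=\frac{L\circ Q}{L\cdot Q}.$$

Let $\lambda$ be the uniform distribution on $\Delta$. Let $\alpha_e(G)$ and $\alpha_c(G)$ be the $\lambda$-measures of the priors under which an expert and a charlatan, respectively, accept.

**Definition.** A contract is *admissible* if it is accepted by every expert whose prior is not concentrated on one model. The *screening share* and the *separation* are
$$s=\sup_{G\text{ admissible}}\{1-\alpha_c(G)\}\qquad\text{and}\qquad a=\sup_G\{\alpha_e(G)-\alpha_c(G)\}.$$

Thus $s\le a$. Screening in the sense of Whitmeyer and Zhang is possible exactly when $s>0$.

**Lemma 1.**

(i) *If $Q^L\in R_G$ for every $L\in\mathcal L$, an expert with prior $Q$ rejects $G$.*

(ii) *Let $f_1,\dots,f_k\in\mathbb R^m$ and $\gamma>0$. There is a contract that a charlatan rejects whenever $\max_j f_j\cdot P\le0$, and that an expert accepts whenever $f_j\cdot(L\circ Q)\ge\gamma$ for some $j$ and $L\in\mathcal L$.*

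*Proof.* In (i), every experiment yields a negative payoff. So does not learning, because $Q$ is an average of posteriors in the convex set $R_G$.

For (ii), charge a fee of one. Let Bob either abstain or take a bet with vector $Df_j$, where $D=(K+1)/\gamma$. A charlatan with $\max_jf_j\cdot P\le0$ obtains $-1$. An expert who takes bet $j$ after signal $L$ and otherwise abstains obtains at least $D\gamma-1-K=0$. ∎

Throughout, $X=(X_1,\dots,X_m)$ has independent exponential coordinates with mean one, and $|x|=\sum_ix_i$ for $x\in\mathbb R^m_{++}$. Then $X/|X|$ has distribution $\lambda$.

Every nonzero linear combination of the $X_i$ has a log-concave density. If $W$ has a log-concave density $p$, mean zero, and standard deviation $\varsigma$, then its hazard rate is nondecreasing and
$$\Pr(W\ge0)\ge 1/e,\qquad \sup p\le1/\varsigma,\qquad p(0)\ge1/(8\varsigma). \tag{1}$$
For these inequalities, see Lovász and Vempala (2007, Lemmas 5.4 and 5.5).

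### 2.1 The Charlatans Who Remain

Let $J(P)=-\sum_i\log(mP_i)$. This convex function is nonnegative, vanishes at the uniform prior, and tends to infinity at the boundary of $\Delta$. Define
$$r=\min_{Q\in\Delta}\max_{L\in\mathcal L}J(Q^L).$$
In words, $r$ is how far from the uniform prior an expert has a chance of ending up, wherever he starts.

**Theorem 1.** *The screening share satisfies*
$$\frac{e^{-r}}{10m}\le 1-s\le m\,e^{-r}.$$

We first estimate the share of charlatans attracted by a single message. Estimates with this exponent are known from the bandit literature (Riou and Honda, 2020; Tiapkin et al., 2022). We prove the version we need.

**Lemma 2.** *Suppose $\max_if_i>0$, and let $j(f)=\min\{J(P):f\cdot P\ge0\}$. Then*
$$\frac{e^{-j(f)}}{10m}\le\lambda\{P:f\cdot P\ge0\}\le e^{-j(f)}.$$

*Proof.* If $\sum_if_i\ge0$, then $j(f)=0$ and (1) gives the claim. Otherwise, there is $\zeta\in(0,1/\max_if_i)$ such that $y_i=1/(1-\zeta f_i)$ satisfies $f\cdot y=0$. Since $y_i-1=\zeta f_iy_i$, we have $y/m\in\Delta$. If $f\cdot P\ge0$, then
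$$J(P)-J(y/m)=-\sum_i\log\frac{mP_i}{y_i}\ge\sum_i\Big(1-\frac{mP_i}{y_i}\Big)=m\zeta f\cdot P\ge0.$$
Hence $e^{-j(f)}=\prod_iy_i$. Rescaling coordinate $i$ by $y_i$ gives
$$\Pr(f\cdot X\ge0)=e^{-j(f)}\,\mathbb E[e^{-W};W\ge0],\qquad W=\sum_i(y_i-1)X_i.$$
The upper bound follows.

The variable $W$ has mean zero and standard deviation at most $m$. Let $p$ be its density and $S=\Pr(W\ge0)$. Conditional on $W\ge0$, it is stochastically dominated by an exponential variable with rate $p(0)/S$. By (1),
$$\mathbb E[e^{-W};W\ge0]\ge\frac1{1/p(0)+1/S}\ge\frac1{8m+e}\ge\frac1{10m}.\qquad∎$$

*Proof of Theorem 1.* Let $G$ be admissible, and let $Q$ attain the minimum defining $r$. This prior has full support. By Lemma 1(i), there are a signal $L$ and a message $f$ with $f\cdot Q^L\ge0$. Every charlatan with $f\cdot P\ge0$ accepts. If $f=0$, all do. Otherwise $\max_if_i>0$ and $j(f)\le J(Q^L)\le r$, so Lemma 2 gives the lower bound.

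The upper bound is trivial if $r=0$. Otherwise, fix $r'\in(0,r)$ and let $F=\{f:\max_if_i>0,\ j(f)\ge r'\}$. Every $Q\in\Delta$ has a posterior $Q^L$ outside the compact convex set $\{J\le r'\}$. Strict separation gives $f\in F$ with $f\cdot Q^L>0$. Thus the compact convex sets
$$\{Q\in\Delta:f\cdot(L\circ Q)\le0\},\qquad (f,L)\in F\times\mathcal L,$$
have empty intersection. By Helly's theorem, so do at most $m$ of them, indexed by $(f_j,L_j)$. Therefore
$$\gamma=\min_{Q\in\Delta}\max_jf_j\cdot(L_j\circ Q)>0.$$
The contract in Lemma 1(ii) is admissible, and Lemma 2 gives $\alpha_c\le me^{-r'}$. Let $r'\uparrow r$. ∎

### 2.2 Weak Learning and Screening

The factors of $m$ in Theorem 1 matter when the expert learns little. To study that case, we specify what he can learn.

**Assumption Q.** For some $\kappa\in(0,1)$, the experiments are the questions "Is the model in $S$?", one for each set $S$ of models. Under every model, the answer is correct with probability $(1+\kappa)/2$.

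The likelihood vectors are then $(\mathbf 1+\kappa\sigma)/2$ for $\sigma\in\{-1,1\}^m$. The pilot study in Whitmeyer and Zhang's example corresponds to $m=2$ and $\kappa=1/2$. We write $s(m,\kappa)$ and $a(m,\kappa)$. All bounds below are uniform over the models and the costs.

**Theorem 2.** *Suppose Assumption Q holds. Then $s(m,\kappa)\le2\kappa\sqrt m$, and*
$$\lim_{m\to\infty}\ \sup_{0<\kappa<1}\big|s(m,\kappa)-\big(2\Phi(\kappa\sqrt m)-1\big)\big|=0.$$
*The limit also holds if Alice is restricted to two messages.*

*Proof.* We begin with the contract. Fix a sign vector $\sigma$ with $\lfloor m/2\rfloor$ positive entries, and let $0<\kappa'<\kappa$. Offer the two messages
$$D(\sigma-\kappa'\mathbf 1)\quad\text{and}\quad D(-\sigma-\kappa'\mathbf 1),\qquad D>\frac K{\kappa-\kappa'}. \tag{2}$$
An expert who asks about $\{i:\sigma_i=1\}$ and follows the answer obtains at least $D(\kappa-\kappa')-K>0$, whatever his prior. A charlatan rejects exactly when $|\sigma\cdot P|<\kappa'$. Hence
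$$s(m,\kappa)\ge\lambda\{|\sigma\cdot P|<\kappa\}. \tag{3}$$
By the central limit theorem, the distribution function of $\sqrt m\,\sigma\cdot X/|X|$ converges uniformly to $\Phi$. It remains to prove the upper bounds.

*Step 1: Recentering.* Let $G$ be admissible with $R_G\neq\emptyset$. We claim that there are a Euclidean unit vector $f$ and an event $A$, possibly involving additional randomization, such that
$$\Pr(A)\ge\lambda(R_G),\qquad \mathbb E[X-\mathbf 1;A]=0,\qquad f\cdot X\le0\text{ on }A,\qquad h:=-\sum_if_i\le\kappa\|f\|_1. \tag{4}$$

For $t\in\mathbb R^m$, let $A_t$ be the event that the prior proportional to $e^t\circ X$ lies in $R_G$. Differentiating the density of $e^t\circ X$ gives $\nabla_t\Pr(A_t)=\mathbb E[X-\mathbf 1;A_t]$. For $\delta>0$, let $t$ maximize $\Pr(A_t)-\delta\|t\|_2^2$. Then $\Pr(A_t)\ge\lambda(R_G)$ and $\delta\|t\|_2^2\le1$. The first-order condition therefore gives $\|\mathbb E[X-\mathbf 1;A_t]\|_2\le2\sqrt\delta$.

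The expert whose prior is proportional to $e^t$ accepts. By Lemma 1(i), some message $y$ and sign vector $\sigma$ satisfy $\sum_iy_ie^{t_i}(1+\kappa\sigma_i)\ge0$. Moreover, $y\ne0$ because $R_G\neq\emptyset$. The unit vector proportional to $y\circ e^t$ satisfies the last two conditions in (4), with $A_t$ in place of $A$.

Now let $\delta\to0$ along a sequence on which these unit vectors converge to some $f$ and the indicators of $A_t$ converge weakly in $L^2$ to some $g(X)\in[0,1]$. Then $g(X)=0$ almost surely on $\{f\cdot X>0\}$. An event with $\Pr(A\mid X)=g(X)$ satisfies (4).

*Step 2: The bound for each $m$.* Let $Y=f\cdot(X-\mathbf 1)$. Then $Y\le h$ on $A$, and the density of $Y$ is at most one by (1). Thus
$$h\Pr(A)=\mathbb E[h-Y;A]\ge\int_0^{\Pr(A)}u\,du=\tfrac12\Pr(A)^2.$$
It follows that $\Pr(A)\le2h\le2\kappa\sqrt m$.

*Step 3: A Gaussian limit.* By passing to subsequences, it suffices to consider admissible contracts with $m\to\infty$, $\kappa\sqrt m\to c\in[0,\infty]$, and $\Pr(A)$ convergent. We must show that $\lim\Pr(A)\le2\Phi(c)-1$. This is trivial if $c=\infty$ and follows from Step 2 if $c=0$.

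Suppose $0<c<\infty$. Write $Y=N+W$, where $N$ collects the terms with $|f_i|\le m^{-1/4}$. Let $\varsigma\le1$ be the standard deviation of $N$, which we may assume converges. Since $\|f\|_1\le m^{1/4}+\varsigma\sqrt m$, we have $h\le\varsigma c+o(1)$. If $\varsigma\to0$, Step 2 gives $\Pr(A)\to0$.

Otherwise, along a further subsequence, $(N/\varsigma,W/\varsigma,\mathbf 1_A)$ converges in distribution to some $(Z,V,\mathbf 1_{A'})$. By Lyapunov's theorem, $Z$ is standard normal. It is independent of $V$ because $N$ is independent of $W$. Second moments are bounded, so (4) passes to the limit:
$$Z+V\le c\ \text{ on }A',\qquad \mathbb E[Z;A']=\mathbb E[V;A']=0.$$

*Step 4: The Gaussian bound.* Let $\varphi=\Phi'$, $\mu=2\Phi(c)-1$, and $\beta=\mu/(2c\varphi(c))$. Define
$$\Psi(v)=\int_{-\infty}^{c-v}\big(\beta(z+c)+v\big)_+\,\varphi(z)\,dz.$$
The integrand, including the restriction $z\le c-v$, is log-concave in $(z,v)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Psi$ is log-concave. Direct calculation gives $\Psi(0)=\beta c\mu>0$ and $\Psi'(0)=\mu-2\beta c\varphi(c)=0$. Hence zero maximizes $\Psi$, and
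$$\beta c\Pr(A')=\mathbb E[\beta(Z+c)+V;A']\le\mathbb E\Psi(V)\le\beta c\mu.\qquad∎$$

Apart from the recentering, the upper bound uses the participation of just one expert. The message that makes acceptance worthwhile for him is also available to every charlatan. This suggests that Alice can do better by letting some experts go.

### 2.3 Losing a Few Experts

**Theorem 3.** *Suppose Assumption Q holds. There are universal constants $c_0,C_0,C_1>0$ such that the following hold.*

(i) *If $\kappa\le1/2$, every contract with $\alpha_e>0$ has $\alpha_c>0$ and*
$$\sqrt{\log(e/\alpha_c)}\le\sqrt{\log(e/\alpha_e)}+C_0\,\kappa m^{3/4}.$$

(ii) *For all $m$ and $\kappa$,*
$$c_0\min\{1,\kappa m^{3/4}\}\le a(m,\kappa)\le C_1\,\kappa m^{3/4}.$$

(iii) *As $m\to\infty$, $a(m,\kappa_m)\to1$ if and only if $\kappa_mm^{3/4}\to\infty$.*

An expert and a charlatan with the same prior respond differently only if one answer can carry that prior out of $R_G$. We therefore bound the mass near the boundary of a convex set.

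By a *polyhedral cone* we mean a nonempty set $C=\{x\in\mathbb R^m_{++}:f_j\cdot x<0,\ j=1,\dots,k\}$. Let $\partial C$ be the union of the relative interiors of those facets that meet $\mathbb R^m_{++}$. Write $n$ for the outward unit normal and $dS$ for surface measure, and define
$$\operatorname{Per}(C)=\int_{\partial C}\sum_i|n_i|x_i\,e^{-|x|}\,dS.$$

**Lemma 3.** *There is a universal constant $C_2$ such that every polyhedral cone with $q=\Pr(X\notin C)>0$ satisfies*
$$\operatorname{Per}(C)\le C_2\,m^{3/4}\,q\sqrt{\log(e/q)}.$$

*Proof.* Let $b(x)=x^2/(1+x)$ for $x\ge0$. Then $b(0)=b'(0)=0$, $b''>0$, and $0\le b'\le\min\{1,2\sqrt b\}$. On $\partial C$, define
$$w=\Big(\sum_ib(x_i)n_i^2\Big)^{1/2},\qquad H=\frac1w\sum_in_i\,(b-b')(x_i),\qquad d\pi=w\,e^{-|x|}dS.$$
Let $\Pi\in(0,\infty)$ be the total mass of $\pi$.

*Step 1: Reduction to $\Pi$.* By homogeneity, $|x|$ has a gamma distribution with mean $m$ under the normalized measure defining $\operatorname{Per}(C)$. At least half of that measure therefore lies on $\{|x|\le2m\}$. On this set, Cauchy–Schwarz gives $\sum_i|n_i|x_i\le w\sqrt{m+|x|}\le w\sqrt{3m}$. Hence
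$$\operatorname{Per}(C)\le2\sqrt{3m}\,\Pi. \tag{5}$$

*Step 2: The average of $H$.* Put $\ell=b-2b'+b''$ and $\Lambda=\sum_i\ell(X_i)$. Since $\ell(x)e^{-x}=(b(x)e^{-x})''$, we have $\mathbb E\ell(X_1)=0$. Also $|\ell(x)|\le x+3$, so $\log\mathbb Ee^{u\ell(X_1)}=O(u^2)$ for $|u|\le1/2$. Consequently, there is a universal $c_1$ with $\mathbb E\exp(\Lambda/(c_1\sqrt m))\le e$.

Consider the vector field with components $(b-b')(x_i)e^{-|x|}$. Its divergence is $-\sum_i\ell(x_i)e^{-|x|}$. It decays exponentially and has no flux through the coordinate hyperplanes. The divergence theorem, followed by Jensen's inequality conditional on $X\notin C$, gives
$$\int H\,d\pi=-\mathbb E[\Lambda;X\in C]=\mathbb E[\Lambda;X\notin C]\le qU,\qquad U:=c_1\sqrt m\log(e/q). \tag{6}$$

*Step 3: Disjoint rays.* Apply $\theta(x)=\log x-1/x$ to each coordinate. Since $\theta'=1/b$, this is a diffeomorphism from $\mathbb R^m_{++}$ onto $\mathbb R^m$. It is strictly monotone: $(\theta(x)-\theta(x'))\cdot(x-x')>0$ for $x\ne x'$. Writing $B=\operatorname{diag}(b(x_i))$, the density of $\theta(X)$ is $p(\theta(x))=e^{-|x|}\det B$.

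The map $(x,t)\mapsto\theta(x)+tn$ is injective on $\partial C\times(0,\infty)$. Indeed, if $\theta(x)+tn=\theta(x')+t'n'$, then
$$(\theta(x)-\theta(x'))\cdot(x-x')=t'\,n'\cdot x+t\,n\cdot x'\le0,$$
so $x=x'$ and $t=t'$. The same calculation with $x'\in C$ and $t'=0$ shows that the image avoids $\theta(C)$.

If $e_1,\dots,e_{m-1}$ is an orthonormal basis of $n^\perp$, the Jacobian of this map is
$$|\det(B^{-1}e_1,\dots,B^{-1}e_{m-1},n)|=\frac{n\cdot Bn}{\det B}=\frac{w^2}{\det B}.$$
Substituting $t=u/w$ and $d=n/w$, we obtain
$$q\ge\int_{\partial C}\int_0^{1/2}\frac{p(\theta(x)+ud)}{p(\theta(x))}\,du\,d\pi. \tag{7}$$

*Step 4: The density along a ray.* As a function of $\theta$, each coordinate's log density has first derivative $b'-b$ and second derivative $b(b''-b')\ge-b$. Moreover,
$$\Big|\frac{d}{d\theta}\,b^{-1/2}\Big|=\frac{b'}{2\sqrt b}\le1.$$
We have $\sum_ib(x_i)d_i^2=1$, so $|d_i|\le b(x_i)^{-1/2}$. For $0\le u\le1/2$, the value of $b$ in coordinate $i$ therefore stays at most $4b(x_i)$ along the ray. Thus $\log p(\theta(x)+ud)$ has derivative $-H$ at $u=0$ and second derivative at least $-4$. The ratio in (7) is at least $e^{-uH-2u^2}\ge e^{-1/2}e^{-uH}$.

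Apply Jensen's inequality under $\pi/\Pi$, then (6), and then the bound $\int_0^{1/2}e^{-uz}du\ge1/(2+z)$ for $z\ge0$. This gives
$$q\ge\frac{e^{-1/2}\,\Pi}{2+qU/\Pi}.$$
Hence $\xi=\Pi/q$ satisfies $\xi^2\le\sqrt e\,(2\xi+U)$, and so $\xi\le2\sqrt e+e^{1/4}\sqrt U$. Together with (5), this proves the lemma. ∎

*Proof of Theorem 3.* We first prove (i). If $R_G$ is empty, then $\alpha_c=\alpha_e=1$, so suppose it is not. Let $C=\{x\in\mathbb R^m_{++}:x/|x|\in R_G\}$, and define
$$C_t=\{x:z\circ x\in C\text{ for all }z\in\{1,e^t\}^m\},\qquad q(t)=\Pr(X\notin C_t).$$
Set $\varepsilon=\log\frac{1+\kappa}{1-\kappa}$, which is at most $3\kappa$ when $\kappa\le1/2$. Then $\alpha_c=q(0)$, and Lemma 1(i) gives $\alpha_e\le q(\varepsilon)$.

Suppose first that there are finitely many messages $f_j$. Writing $f_j^\pm$ for the positive and negative parts,
$$C_t=\{x\in\mathbb R^m_{++}:(e^tf_j^+-f_j^-)\cdot x<0\text{ for all }j\}.$$
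Thus $C_t$ is empty or polyhedral, $(C_t)_\delta=C_{t+\delta}$, and $q$ is continuous. We claim that
$$\limsup_{\delta\downarrow0}\frac{q(t+\delta)-q(t)}\delta\le\int_{\partial C_t}n^+\cdot x\ e^{-|x|}dS=\tfrac12\operatorname{Per}(C_t), \tag{8}$$
where the right side is zero if $C_t$ is empty.

A point of $C_t\setminus C_{t+\delta}$ satisfies $-(e^\delta-1)\,n^+\cdot x\le n\cdot x<0$ for some facet normal $n$ of $C_t$. Write it as $x=y-\delta un$ with $y\perp n$. Then $0<u\le\delta^{-1}(e^\delta-1)\,n^+\cdot y$. As $\delta\downarrow0$, only points $y$ in the closure of that facet contribute. The reverse Fatou lemma, with dominating function $e^{-\|y\|_2}\mathbf 1\{0<u\le2\|y\|_2\}$, gives the inequality in (8). The equality holds because $n\cdot x=0$ on the facet.

If $q(0)=0$, then $C$ is the whole orthant and $q(\varepsilon)=0$. Otherwise, (8) and Lemma 3 show that $\sqrt{\log(e/q(t))}$ falls at rate at most $C_2m^{3/4}/4$. Hence
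$$\sqrt{\log(e/q(0))}\le\sqrt{\log(e/q(\varepsilon))}+C_2\,\varepsilon m^{3/4}/4. \tag{9}$$

For a general contract, take a dense sequence of message vectors and keep the first $k$. The resulting cones decrease to a set that differs from $C$ only where $v_G=0$. That set lies in the boundary of the nonempty convex set $R_G$ and is null. Since $C_\varepsilon$ is a finite intersection of rescaled copies of $C$, both $q(0)$ and $q(\varepsilon)$ are limits of their finite counterparts. Thus $q(\varepsilon)>0$ implies $q(0)>0$ and (9). This proves (i).

The function $u\mapsto e^{1-u^2}$ is $2$-Lipschitz on $[1,\infty)$, so (i) gives $\alpha_e-\alpha_c\le2C_0\kappa m^{3/4}$ when $\kappa\le1/2$. The upper bound in (ii) follows with $C_1=\max\{2,2C_0\}$. If $\kappa_mm^{3/4}$ is bounded along a subsequence, (i) keeps $\alpha_c$ away from zero whenever $\alpha_e\ge1/2$. This proves necessity in (iii).

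We now construct the contract. Let $k=\lceil e^{\sqrt m}\rceil$. Draw independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^m$ and, independently, $P\sim\lambda$. Put $M=\max_jg_j\cdot P$.

Given $P$, the ratio $M/\|P\|_2$ is the maximum of $k$ independent standard normal variables. It equals $\beta_k+O_p((\log k)^{-1/2})$ for constants $\beta_k\sim\sqrt{2\log k}$ (Leadbetter, Lindgren, and Rootzén, 1983, Theorem 1.5.3). The central limit theorem gives $\|P\|_2=\sqrt{2/m}\,(1+O_p(m^{-1/2}))$. Therefore
$$M=h_m+O_p(m^{-3/4}),\qquad h_m=\beta_k\sqrt{2/m}\to0. \tag{10}$$

Let $E$ be the event that $\sum_iP_i|g_{ji}|\ge1/2$ for every $j$. Given $P$, each of these sums has mean $\sqrt{2/\pi}$ and is $\|P\|_2$-Lipschitz in $g_j$. When $\|P\|_2^2\le4/m$, Gaussian concentration and a union bound show that $E$ fails with probability at most $ke^{-m/100}$. Hence $\Pr(E)\to1$.

For $|h|\le1/6$, apply Lemma 1(ii) with $f_j=g_j-h\mathbf 1$ and $\gamma=\kappa/24$. A charlatan with prior $P$ rejects if $M\le h$. Suppose that $E$ holds and $M>h-\kappa/4$. Let $j$ attain $M$, let $\sigma$ be the sign vector of $g_j$, and let $L=(\mathbf 1+\kappa\sigma)/2$. Then
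$$f_j\cdot(L\circ P)=\frac12\sum_iP_i(g_{ji}-h)(1+\kappa\sigma_i)\ge\frac12\Big(M-h+\kappa\Big(\frac12-\frac16\Big)\Big)\ge\frac\kappa{24}.$$
An expert with prior $P$ therefore accepts. Averaging over the Gaussian vectors yields
$$a(m,\kappa)\ge\Pr\big(E,\ h-\kappa/4<M\le h\big)\qquad\text{for all }|h|\le1/6. \tag{11}$$

Fix $\eta\in(0,1)$. By (10), there are $\omega$ and $m_0$, depending only on $\eta$, such that for all $m\ge m_0$,
$$\Pr\big(E,\ |M-h_m|<\omega m^{-3/4}\big)\ge1-\eta\qquad\text{and}\qquad|h_m|+\omega m^{-3/4}\le1/6.$$
Cover this range of $M$ by intervals of length $\kappa/4$, starting from its right end. By (11),
$$a(m,\kappa)\ge\frac{1-\eta}{\lceil8\omega/(\kappa m^{3/4})\rceil}.$$
This proves sufficiency in (iii). With $\eta=1/2$, it also proves the lower bound in (ii) for $m\ge m_0$. For each of the finitely many smaller $m$, the density of $\sigma\cdot P$ in (3) is positive and continuous on $(-1,1)$. Thus $a\ge s$ is at least a constant multiple of $\kappa$, which completes the proof. ∎

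The construction works because almost everyone's favorite bet has nearly the same value, the differences being of order $m^{-3/4}$. Alice prices the bets just above that value, so almost no charlatan wants one. An expert can direct his question at his own favorite bet and raise its value by an amount of order $\kappa$.

### 2.4 Discussion

**Falsification contracts.** The contract of Whitmeyer and Zhang, which penalizes Bob if the outcome he names occurs, can be far from optimal. Suppose Assumption Q holds and there are $m$ outcomes. Let each $\tau_i$ mix a point mass on outcome $i$ with the uniform distribution, using a common positive weight on the point mass.

The rejection set then has the form $\{P:\min_iP_i>z\}$. An expert with the uniform prior always retains probability at least $(1-\kappa)/(m(1+\kappa))$ on each model. By Lemma 1(i), admissibility requires $z$ to be at least this large. The share deterred is therefore
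$$(1-mz)_+^{m-1}\le\Big(\frac{2\kappa}{1+\kappa}\Big)^{m-1}.$$

To compare this with Theorem 1, note that $\max_LJ(Q^L)$ is convex and symmetric in the logarithms of the unnormalized prior weights. The uniform prior therefore attains $r$. For fixed $\kappa$,
$$\lim_{m\to\infty}\frac{-\log(1-s)}m=\max_{0\le u\le1}\big\{\log(1+\kappa(2u-1))-u\log(1+\kappa)-(1-u)\log(1-\kappa)\big\}.$$
At $\kappa=1/2$ the right side is about $0.148$. An admissible falsification contract deters a share of at most $(2/3)^{m-1}$. For large $m$, another admissible contract deters all but a share of at most $e^{-0.148m}$.

**Other distributions of priors.** The contract (2) has a guarantee that does not involve $\lambda$. Draw $\sigma$ uniformly from $\{-1,1\}^m$ and take $\kappa'=\kappa/2$. Every expert accepts every realization. By Hoeffding's inequality, a charlatan with any given prior $P$ rejects with probability at least
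$$1-2\exp\big(-\kappa^2/(8\|P\|_2^2)\big).$$
If $\kappa\sqrt m\to\infty$, this probability tends to one uniformly over priors with $\|P\|_2^2\le3/m$. These priors have $\lambda$-measure tending to one. By Theorem 2, no lottery over admissible contracts offers the same guarantee when $\kappa\sqrt m$ is bounded. We make no analogous claim for Theorem 3, whose construction uses the concentration of $\|P\|_2$ under $\lambda$.

**Other experiments.** The upper bounds in Theorems 2 and 3 hold for any experiments whose likelihood ratios are at most $(1+\kappa)/(1-\kappa)$, even free ones. Their likelihood vectors are proportional to points of $[1-\kappa,1+\kappa]^m$. Every posterior then lies in the convex hull of the posteriors available under Assumption Q, so the rejection condition in Lemma 1(i) continues to apply. These upper bounds do not use affine independence either.

## 3 Conclusion

This paper measures the distance between screening and strong screening when priors over affinely independent models are uniform, costs are bounded, and stakes are unrestricted. One noisy question can distinguish experts from almost all charlatans. The accuracy it needs depends on whether Alice must retain every expert: the threshold for $\kappa$ is $m^{-1/2}$ if she must, and $m^{-3/4}$ if she may lose a vanishing share. We have found the limiting share of charlatans deterred at the first threshold. The exact separation attainable at the second remains open.
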